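\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\epsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
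\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\hat{P}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\upset}{\mathord{\uparrow}}
\newcommand{\dnset}{\mathord{\downarrow}}
\DeclareMathOperator{\Geo}{Geo}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\down}{down}

\title{Differentially Private Anonymized Histograms\\ in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anonymized histogram is a Young diagram. When the buckets are grouped hierarchically and the groups are anonymous too, the same construction gives a plane partition or, in general, a down-set of $\N^d$ with one cell per user. We determine how accurately this object can be released with $\eps$-differential privacy, for every fixed $d$. With at most $n$ users, the optimal expected $\ell_1$-error is $\Theta(n^{1-1/d}/e^\eps)$ for $\eps \geq 1$ and $\Theta(\min\{n,\, n^{1-1/d}(\log^{d-1}(2/\eps)/\eps)^{1/d}\})$ for $\eps \leq 1$. This was known for $d=2$~\cite{Suresh19,Man22}.

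The upper bounds follow from a guarantee for individual cells. Our polynomial-time algorithm gets each cell right with probability $0.99$ unless $O(1+1/\eps)$ changes to the input could flip that cell, which is the best one could do if only that cell were asked about. We also show that its total error is instance optimal up to a constant factor.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ users holds a label, say a password. The \emph{anonymized histogram} of the dataset lists how often the labels occur, in non-increasing order and with the labels removed. Equivalently, it answers every question of the form ``are there $i$ passwords with at least $r$ users each?''. The pairs $(i,r)$ with answer yes form a Young diagram with $n$ cells.

Labels often have several levels. If each user holds a website and a password on that site, then the corresponding questions are
\begin{center}
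``are there $i$ sites, each having $j$ passwords with at least $r$ users each?''.
\end{center}
The triples $(i,j,r)$ with answer yes form a plane partition, again with exactly $n$ cells. To compute it, write the sorted counts of each site in a row and then sort every column. In general, let each user hold a label $(b_1,\dots,b_{d-1})$. The \emph{nested anonymized histogram} is the set of $\bx \in \N^d$ such that there are $x_1$ values of $b_1$, for each of which there are $x_2$ values of $b_2$, and so on, ending in labels with at least $x_d$ users each. We ask how accurately it can be released under \emph{differential privacy (DP)}.

\begin{definition}[Differential Privacy~\cite{DMNS06,DKMMN06}]
Call two datasets neighbors if one is the other with one more user. A randomized algorithm $\cA$ is $(\eps,\delta)$-DP if $\Pr[\cA(\cD) \in E] \leq e^\eps \Pr[\cA(\cD') \in E] + \delta$ holds for all neighbors $\cD,\cD'$ and all events $E$. It is $\eps$-DP if this holds with $\delta=0$.
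\end{definition}

The $\ell_1$-error is the number of cells on which the output and the truth disagree. For $d=2$ this is the $\ell_1$-distance between the sorted count vectors, and its worst case is well understood. Blocki et al.~\cite{BDB16} obtained error $O(\sqrt n/\eps)$ from the exponential mechanism, and Ald\`a and Simon~\cite{AS18} proved a lower bound of $\Omega(\sqrt{n/\eps})$. For small $\eps$, Suresh~\cite{Suresh19} improved the upper bound to $O(\sqrt{n\log(1/\eps)/\eps})$. Manurangsi~\cite{Man22} showed that this is tight, and that the answer for $\eps\geq1$ is $\Theta(\sqrt n/e^\eps)$.

We are not aware of earlier work on $d\geq3$. There are $\exp(O(n^{1-1/d}))$ possible inputs~\cite{BPA97}, so the argument of~\cite{BDB16} gives an inefficient algorithm with error $O(n^{1-1/d}/\eps)$. Kuo et al.~\cite{KCKHM18} release anonymized histograms for all nodes of a hierarchy, but their hierarchy is public and labeled. Ghazi et al.~\cite{GKKM22} privately fit a monotone function on a poset to labeled examples, and bound the excess risk in terms of the width and size of the poset. A bound that adapts to the input was given by Hay et al.~\cite{HRMS10} for $d=2$ and the $\ell_2^2$-error, in terms of the number of distinct counts.

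\section{Our Contributions}

Fix $d\geq2$; all hidden constants may depend on $d$. A \emph{cell} is an element of $\N^d$, where $\N=\{1,2,\dots\}$. A \emph{partition} is a finite set $P$ of cells that is closed downwards in the coordinatewise order. Two partitions are neighbors if they differ in one cell, and the error of $\cA$ on $P$ is $\E|\cA(P)\sd P|$. As in the planar case~\cite{BDB16}, we may take partitions as our inputs. (See Appendix~\ref{app:equiv} for the proof.)

\begin{observation}\label{obs:equiv}
The nested anonymized histogram of $n$ users is a partition of size $n$, and neighboring datasets give neighboring partitions. Conversely, every partition $P$ is the nested anonymized histogram of a dataset $\cD_P$, chosen so that neighboring partitions give neighboring datasets.
\end{observation}

The \emph{depth} of a cell is the distance from $P$ to the nearest partition that disagrees with $P$ on it:
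\[
D_P(\bx) := \begin{cases} |\{\by\in P \mid \by\geq\bx\}| & \text{if } \bx\in P,\\ |\{\by\in\N^d\setminus P \mid \by\leq\bx\}| & \text{if } \bx\notin P.\end{cases}
\]
This is the inverse sensitivity, in the sense of Asi and Duchi~\cite{AD20}, of the question ``is $\bx\in P$?''. If $D_P(\bx)\leq1/\eps$, then any $\eps$-DP algorithm answers that one question wrongly with constant probability, either on $P$ or on the nearest disagreeing partition. Our main result is that a single release reaches this limit for all cells at once. Throughout, $\tau$ is the least number in $\{1,2,4,\dots\}$ that is at least $1/\eps$.

\begin{theorem}[Every cell]\label{thm:cell}
For all $\eps>0$ and $n\in\N$ there is a polynomial-time $\eps$-DP algorithm that, given a partition $P$ of size at most $n$, outputs a partition $\hP$ such that, for every cell $\bx$ and every $\gamma\in(0,1)$,
\[
\Pr[\bx\in\hP\sd P] \leq O_\gamma\!\left(e^{-\eps}\cdot\exp\left(-(D_P(\bx)/\tau)^\gamma\right)\right).
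\]
\end{theorem}

The bound loses no factor of $\log n$ or $\log(1/\eps)$. It suggests that the total error is governed by the layer $\partial_\tau P := \{\bx \mid D_P(\bx)\leq\tau\}$. This is so, and no private algorithm does better, even one that is told the correct answer for every cell outside the layer. Our algorithm is thus instance optimal with respect to a neighborhood, in the sense of Feldman et al.~\cite{FMST24}.

\begin{theorem}[Every input]\label{thm:instance}
The algorithm of Theorem~\ref{thm:cell} has error $O(e^{-\eps}|\partial_\tau P|)$ on $P$. Conversely, for every partition $P$ and every $(\eps,\delta)$-DP algorithm with $\delta\leq0.1\min\{\eps,1\}$, there is a partition $P'$ with $P'\sd P\subseteq\partial_\tau P$ on which the algorithm has error $\Omega(e^{-\eps}|\partial_\tau P|)$.
\end{theorem}

Finding the largest possible layer then settles the worst case; see Table~\ref{table:summary}.

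\begin{theorem}[Worst case]\label{thm:worst}
For $0\leq\delta\leq0.1\min\{\eps,1\}$, the optimal worst-case error of an $(\eps,\delta)$-DP algorithm on partitions of size at most $n$ is
\[
\Theta\left(n^{1-1/d}/e^\eps\right) \ \text{ if } \eps\geq1, \qquad
\Theta\left(\min\left\{n,\ n^{1-1/d}\left(\log^{d-1}(2/\eps)/\eps\right)^{1/d}\right\}\right) \ \text{ if } \eps\leq1.
\]
\end{theorem}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
& Known, $d=2$ & Exponential mechanism & This paper, all $d\geq2$\\
\hline
$\eps\geq1$ & $\Theta(\sqrt n/e^\eps)$ \cite{Man22} & $O(n^{1-1/d}/\eps)$ & $\Theta(n^{1-1/d}/e^\eps)$\\
\hline
$\eps\leq1$ & $\Theta(\sqrt{n\log(2/\eps)/\eps})$ \cite{Suresh19,Man22} & $O(n^{1-1/d}/\eps)$ & $\Theta(n^{1-1/d}(\log^{d-1}(2/\eps)/\eps)^{1/d})$\\
\hline
\end{tabular}
\caption{Worst-case expected $\ell_1$-error. The last row assumes $n\geq\log^{d-1}(2/\eps)/\eps$.}
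\label{table:summary}
\end{table}

\subsection{Proof Overview}

\paragraph{Algorithm for the High-Privacy Regime.}
A noisy count of $|B\cap P|$ for a box $B$ always tells us something. If the count is large, then the lowest corner of $B$ is in $P$. If it is small, then the highest corner is not. We use this to run a binary search, halving the volume of the boxes in each round until it reaches $\tau$.

The difficulty is the shape of the boxes. The right aspect ratio depends on the local slope of $P$, which is private. Trying all dyadic shapes would put each cell in $\Theta(\log^{d-1}\tau)$ queries of the last round. We instead query a box only if an enlarged copy of it lies in the still undecided region. That region is order-convex, so two such boxes that cross and have very different shapes force it to contain a much larger box. The previous round has removed all of those. Hence each cell takes part in $O(1)$ queries per round, whatever the noise was. Coarse-to-fine private decompositions with uneven budgets are familiar (e.g.~\cite{CPSSY12}); the point here is that all aspect ratios cost only a constant factor more than one.

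The search is reliable at a cell if one large box separates it from the boundary of $P$. A deep cell need not have such a box, since its depth may be spread over many thin ones. Two post-processing steps take care of these cells.

\paragraph{Algorithm for the Low-Privacy Regime.}
For large $\eps$ we apply randomized response to each cell and output the nearest partition. A Peierls-type count of connected sets bounds the error.

\paragraph{Lower Bounds.}
Following~\cite{AS18,Suresh19,Man22}, we encode Boolean vectors as partitions. For Theorem~\ref{thm:instance}, the encoding has to be found next to an arbitrary $P$. A Vitali-type selection gives boxes that can be flipped independently and that fill a constant fraction of $\partial_\tau P$. For Theorem~\ref{thm:worst} we spread such boxes evenly over all dyadic shapes, extending the planar construction of~\cite{Man22}.

\section{Notations and Preliminaries}

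Logarithms are in base 2. Inequalities and rounding act on vectors coordinatewise, $\be_j$ is the $j$-th unit vector, and $\one=(1,\dots,1)$. For a cell $\bx$, let $\upset\bx$ and $\dnset\bx$ be the sets of cells $\by\geq\bx$ and $\by\leq\bx$. A \emph{box} is a set $B=[\bx,\by]=\{\bw\in\Z^d\mid\bx\leq\bw\leq\by\}$ with $\bx\leq\by$. It has corners $\min B=\bx$ and $\max B=\by$, sides $y_j-x_j+1$, and volume $|B|$. It is \emph{dyadic} if it is a product of integer intervals $((a-1)2^k,a2^k]$. A set is \emph{order-convex} if it contains $[\bx,\by]$ whenever it contains both corners.

For $t\geq0$, we write $\Pr[E]\leq\tail(t)$ to mean that $\Pr[E]\leq C_{d,\gamma}\exp(-t^\gamma)$ for every $\gamma\in(0,1)$. Such a bound is trivial for $t=O(1)$ and survives a union of $O(1)$ events. For $t\geq1$, a bound $\tail(t')$ with $t'=\Omega(t/\log^{d-1}(2t))$ implies the bound $\tail(t)$.

\subsection{Partitions}

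Every partition of size at most $n$ lies in $H_n:=\{\bx\in\N^d\mid x_1\cdots x_d\leq n\}$, and $|H_n|=O(n\log^{d-1}(2n))$.

The \emph{box depth} $V_P(\bx)$ is the largest volume of a box $[\bx,\by]\subseteq P$ if $\bx\in P$, and of a box $[\by,\bx]\subseteq\N^d\setminus P$ if $\bx\notin P$. Thus $V_P\leq D_P$. The next lemma, proved in Appendix~\ref{app:thin}, is a partial converse: short steps along the axes lead from a deep cell to cells of large box depth.

\begin{lemma}\label{lem:thin}
Let $D:=D_P(\bx)\geq\tau$. There are integers $\ell_1,\dots,\ell_d\geq0$ with $\ell_1\cdots\ell_d<\tau$ and the following property. Put $\bx^j=\bx-\ell_j\be_j$ if $\bx\in P$, and $\bx^j=\bx+\ell_j\be_j$ otherwise. Then each $\bx^j$ that lies in $\N^d$ has $V_P(\bx^j)=\Omega(D/\log^{d-1}(2D/\tau))$.
\end{lemma}

\subsection{Differential Privacy}

The distribution $\Geo(\alpha)$ gives $i\in\Z$ probability proportional to $\alpha^{|i|}$~\cite{GRS12}. Shifting it by one changes each probability by a factor of at most $1/\alpha$, and $\Pr[\Geo(\alpha)\geq t]\leq\alpha^t$ for $t\geq0$. Iterating the definition of DP gives the following standard fact.

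\begin{fact}[Group Privacy]\label{fact:group}
Let $\cA$ be $(\eps,\delta)$-DP, and let $P,P'$ be partitions with $|P\sd P'|\leq k$. Then $\Pr[\cA(P)\in E]\leq e^{k\eps}\Pr[\cA(P')\in E]+\frac{e^{k\eps}-1}{e^\eps-1}\delta$ for every event $E$.
\end{fact}

\section{Algorithm in the High-Privacy Regime}\label{sec:high}

This section proves Theorem~\ref{thm:cell} for $\eps\leq1$, using Algorithm~\ref{alg:main}. For a box $B$ with sides $\bs$, let $B^+:=[\min B-(\bs-\one),\ \max B+(\bs-\one)]$. For a partition $Q$ and a cell $\bx$, let
\[
\up_Q(\bx):=\prod_{j=1}^d\left|\{t\geq0\mid\bx+t\be_j\in Q\}\right|,\qquad
\down_Q(\bx):=\prod_{j=1}^d\left|\{t\geq0\mid\bx-t\be_j\in\N^d\setminus Q\}\right|.
\]
The first function is non-increasing in $\bx$ and the second is non-decreasing, so the last two lines of the algorithm produce partitions.

\begin{algorithm}[ht]
\caption{BoxSearch$_{\eps,n}(P)$}\label{alg:main}
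\begin{algorithmic}[1]
\STATE \textbf{Input:} partition $P$ of size at most $n$. \textbf{Parameters:} $\eps\leq1$, $n\in\N$.
\STATE $m_0\leftarrow\log\tau$, \ $K\leftarrow(6d+1)^d$, \ $\In\leftarrow\emptyset$, \ $\Out\leftarrow\N^d\setminus H_n$
\FOR{$m=\lceil\log n\rceil$ down to $m_0$}
\STATE $\eps_m\leftarrow\eps/(2(m-m_0+1)^2)$
\FOR{each dyadic box $B\subseteq H_n$ of volume $2^m$, in a fixed order}
\IF{$B^+\subseteq\N^d\setminus(\In\cup\Out)$}
\STATE $a_B\leftarrow|B\cap P|+\Geo(e^{-\eps_m/K})$ \hfill\COMMENT{Query $B$.}
\STATE \textbf{if} $a_B\geq|B|/2$ \textbf{then} $\In\leftarrow\In\cup\dnset(\min B)$ \textbf{else} $\Out\leftarrow\Out\cup\upset(\max B)$
\ENDIF
\ENDFOR
\ENDFOR
\STATE $Q\leftarrow\{\bx\in\N^d\mid\up_{\In}(\bx)\geq\tau\}$ \hfill\COMMENT{Shrink.}
\RETURN $\hP\leftarrow\{\bx\in H_n\mid\down_Q(\bx)<\tau\}$ \hfill\COMMENT{Grow.}
\end{algorithmic}
\end{algorithm}

Let $U:=\N^d\setminus(\In\cup\Out)$ be the set of undecided cells. At all times $\In$ is closed downwards and $\Out$ is closed upwards, so $U$ is order-convex. The two sets only grow, and they stay disjoint because a queried box lies in $U$. \emph{Round $m$} is the iteration with that value of $m$, so it comes after round $m+1$. For $m>\lceil\log n\rceil$, the state after round $m$ means the initial state. Let $T_m:=8^d2^m$.

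\begin{lemma}\label{lem:invariant}
Whatever the values $a_B$ are, the following hold for all $m\geq m_0$.
\begin{enumerate}
\item[(a)] After round $m$, every box in $U$ has volume less than $T_m$.
\item[(b)] Every cell lies in at most $K$ boxes queried in round $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Boxes in $H_n$ have volume at most $n$, which covers $m>\lceil\log n\rceil$. Otherwise, suppose that a box $R\subseteq U$ has volume at least $T_m$. If $s$ is a power of two with $4s-3\leq\ell$, then an interval of $\ell$ integers contains a dyadic interval of length $s$ with $s-1$ integers to spare at both ends. The largest such $s$ exceeds $\ell/8$. Hence $R\supseteq B^+$ for some dyadic $B$ of volume exactly $2^m$. Since $U$ only shrinks, $B$ was queried, and one of its corners then left $U$. This is a contradiction.

(b) Let $B,B'\ni\by$ be queried in round $m$, with sides $\bs,\bs'$. Then $\by-(\bs-\one)\in B^+$ and $\by+(\bs'-\one)\in B'^+$ were in $U$ when the round began, and so was the box between them. By (a),
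\[
\prod_j\max\{s_j,s'_j\}\leq\prod_j(s_j+s'_j-1)<T_{m+1}=2^{3d+1}\cdot2^m.
\]
Both boxes have volume $2^m$, so $|\log s'_j-\log s_j|\leq3d$ for every $j$. Given $B$, this leaves at most $K$ choices of $\bs'$, and each choice determines the dyadic box $B'\ni\by$.
\end{proof}

The search itself is accurate at cells of large box depth.

\begin{lemma}\label{lem:search}
At the end of the search, $\Pr[\bx\in\In\sd P]\leq\tail(V_P(\bx)/\tau)$ for every cell $\bx$.
\end{lemma}

We first derive the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:cell} for $\eps\leq1$]
We consider privacy, utility and running time in turn.

\paragraph{Privacy Analysis.}
The sequence of answers $a_B$ determines the queries and the output. Fix such a sequence; its probability is a product with one factor per query. Changing one cell of $P$ affects only the queries that contain the cell. By Lemma~\ref{lem:invariant}(b), round $m$ has at most $K$ of these, and each factor changes by a ratio of at most $e^{\eps_m/K}$. Since $\sum_m\eps_m\leq\eps\pi^2/12$, the algorithm is $\eps$-DP.

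\paragraph{Utility Analysis.}
Write $D=D_P(\bx)$ and $V=V_P(\bx)$. We prove four bounds, of which the last two are the theorem. In each we may assume that the argument of $\tail$ is at least $2^d$.

\emph{(i) If $\bx\notin P$, then $\Pr[\bx\in Q]\leq\tail(D/\tau)$.}
Take $\bx^j=\bx+\ell_j\be_j$ from Lemma~\ref{lem:thin}. By Lemma~\ref{lem:search}, none of these cells is in $\In$, except with probability $\tail(D/\tau)$. If none is, then $\up_{\In}(\bx)\leq\prod_j\ell_j<\tau$.

\emph{(ii) If $\bx\in P$, then $\Pr[\bx\notin Q]\leq\tail(V/\tau)$.}
Let $\bs$ be the sides of a box attaining $V$, and let $\by=\bx+\lfloor\bs/2\rfloor\in P$. Both $V_P(\by)$ and $|[\bx,\by]|$ are at least $V/2^d$. So $\by\in\In$ except with probability $\tail(V/\tau)$, and $\by\in\In$ implies $\up_{\In}(\bx)\geq V/2^d\geq\tau$.

\emph{(iii) If $\bx\in P$, then $\Pr[\bx\notin\hP]\leq\tail(D/\tau)$.}
Take $\bx^j=\bx-\ell_j\be_j$ from Lemma~\ref{lem:thin}. By (ii), each $\bx^j$ is in $Q$ or outside $\N^d$, except with probability $\tail(D/\tau)$. If so, then $\down_Q(\bx)\leq\prod_j\ell_j<\tau$. Also $\bx\in H_n$.

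\emph{(iv) If $\bx\notin P$, then $\Pr[\bx\in\hP]\leq\tail(D/\tau)$.}
Let $h_j\geq0$ be the largest integer such that at least $D/(2d)$ cells $\by\in\dnset\bx\setminus P$ have $y_j\leq x_j-h_j$. Then $\bx-h_j\be_j$ is a cell outside $P$ of depth at least $D/(2d)$. By maximality, more than $D/2$ cells of $\dnset\bx\setminus P$ have $y_j\geq x_j-h_j$ for all $j$, so $\prod_j(h_j+1)>D/2\geq\tau$. By (i), no $\bx-h_j\be_j$ is in $Q$, except with probability $\tail(D/\tau)$. If none is, then $\down_Q(\bx)\geq\prod_j(h_j+1)\geq\tau$.

\paragraph{Running Time.}
At most $|H_n|/\prod_js_j$ dyadic boxes in $H_n$ have sides $\bs$, so there are at most $2^d|H_n|$ in total. Testing $B^+\subseteq U$ needs only two corners, and $|B\cap P|$ is read off from prefix sums. Each cell leaves $U$ at most once, and $\up$ and $\down$ are computed by one pass in each direction. Counting a draw from $\Geo$ as one step, the total is $O(n\log^{d-1}(2n))$ steps.
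\end{proof}

It remains to prove Lemma~\ref{lem:search}. A direct union bound would lose logarithmic factors, because the undecided cells above a given cell can contain boxes of many shapes. We therefore follow a sequence of cells and look at the first round in which one of them is lost.

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Suppose that $\bx\notin P$. Let $[\bb,\bx]\subseteq\N^d\setminus P$ have volume $V=V_P(\bx)$ and sides $r_j$. We may assume $V\geq2^dT_{m_0}$. Let $m\geq m_0$ be the largest integer with $2^dT_m\leq V$, so that $2^{m-m_0}=\Theta(V/\tau)$. For $i\geq0$ put
\[
\by^i:=\bb+\left\lfloor(\bx-\bb)/2^{i+1}\right\rfloor.
\]
These cells are outside $P$. The box $[\by^0,\bx]$ has volume at least $V/2^d\geq T_m$. The box $[\by^{i+1},\by^i]$ has sides $g_j\geq r_j/2^{i+2}$: with $u=\lfloor(r_j-1)/2^{i+1}\rfloor$ we have $g_j=\lceil u/2\rceil+1\geq(u+1)/2$.

By Lemma~\ref{lem:invariant}(a), $[\by^0,\bx]\not\subseteq U$ after round $m$. So at that time $\bx\in\Out$ or $\by^0\in\In$. In the first case $\bx$ never joins $\In$. In the second case, take the largest $i$ such that $\by^i\in\In$ after round $m+i$. It exists because $\In$ is initially empty. Then the following event occurs:
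\[
E_i:\quad \by^{i+1}\notin\In\text{ when round }m+i\text{ begins, and }\by^i\in\In\text{ when it ends.}
\]

To bound $\Pr[E_i]$, condition on a state at the start of round $m+i$ in which $\by^{i+1}\notin\In$, and hence $\by^i\notin\In$. For $E_i$ to occur, some dyadic box $B\subseteq U\cap\upset\by^i$ of volume $2^{m+i}$ must receive $a_B\geq|B|/2$. Such a box is disjoint from $P$. Writing $c=m-m_0$ and using $\eps2^{m_0}\geq1$, the probability for one box is at most
\[
\exp\left(-\frac{\eps_{m+i}2^{m+i}}{2K}\right)\leq\exp\left(-\frac{2^{c+i}}{4K(c+i+1)^2}\right).
\]

We now count the boxes. If $\bw\in U\cap\upset\by^i$, then $[\by^{i+1},\bw]\subseteq U$, so this box has volume less than $T_{m+i+1}$. Its sides are at least $g_j$. They are therefore at most $\rho g_j$, where
\[
\rho:=T_{m+i+1}\Big/\prod_jg_j\leq2^{i+1}T_m\cdot2^{d(i+2)}/V\leq2^{(d+1)(i+1)}.
\]
So $U\cap\upset\by^i$ lies in a box $W$ of volume at most $\rho^{d-1}T_{m+i+1}\leq N2^{m+i}$, where $N=2^{O(i+1)}$. In every direction, a box of volume $2^{m+i}$ inside $W$ spans at least a $1/N$ fraction of the side of $W$. There are at most $2N$ such dyadic intervals per direction, and hence at most $(2N)^d$ candidates for $B$. Altogether,
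\[
\Pr[\bx\in\In]\leq\sum_{i\geq0}2^{O(i+1)}\exp\left(-\frac{2^{c+i}}{4K(c+i+1)^2}\right),
\]
which is at most $\tail(V/\tau)$ because $2^c=\Theta(V/\tau)$.

For $\bx\in P$, reverse the order and exchange $\In$ with $\Out$. The cells $\by^i$ now lie in $P\subseteq H_n$, so they are not in $\Out$ initially. The relevant boxes are contained in $P$, so a wrong answer again needs noise of magnitude at least $|B|/2$. The rest is unchanged.
\end{proof}

\section{Algorithm in the Low-Privacy Regime}\label{sec:low}

\begin{proof}[Proof of Theorem~\ref{thm:cell} for $\eps>1$]
Here $\tau=1$. Let $M=16d^2$. If $e^\eps\leq M^2$, then $e^{-\eps}=\Theta(1)$ and we run Algorithm~\ref{alg:main} with parameter $1$. Otherwise, flip the membership bit of each cell of $H_n$ independently with probability $1/(1+e^\eps)$. This is randomized response, which is $\eps$-DP. Output a partition $\hP\subseteq H_n$ nearest to the resulting set. Finding it is a maximum-weight closure problem, which reduces to a minimum cut~\cite{Picard76}.

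Suppose that $\bx\in\hP\setminus P$, and let $C$ be its connected component in $\hP\setminus P$ in the grid graph. Then $C\supseteq\dnset\bx\setminus P$, so $|C|\geq D_P(\bx)$. Moreover $\hP\setminus C$ is a partition, so by the choice of $\hP$ at least half of the bits in $C$ were flipped. If $\bx\in P\setminus\hP$, the same conclusions hold for its component $C$ in $P\setminus\hP$, by comparison with $\hP\cup C$.

A connected set of $s$ cells containing $\bx$ is traced by a walk of $2(s-1)$ steps from $\bx$, so there are at most $(2d)^{2s}$ such sets. Since $e^\eps\geq M^2$, we have $e^{-\eps\lceil s/2\rceil}\leq e^{-\eps}M^{2-s}$. Hence
\[
\Pr[\bx\in\hP\sd P]\leq\sum_{s\geq D_P(\bx)}(2d)^{2s}\,2^s\,e^{-\eps\lceil s/2\rceil}\leq M^2e^{-\eps}\sum_{s\geq D_P(\bx)}2^{-s}=O\left(e^{-\eps}2^{-D_P(\bx)}\right).\qedhere
\]
\end{proof}

\section{Lower Bound for Every Input}\label{sec:instance}

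To treat both sides of the boundary together, let $X$ be either $P$ or the reflected complement $\{-\bx\mid\bx\in\N^d\setminus P\}$. We call these the two \emph{regions} of $P$ and identify their points with the corresponding cells. Each region is order-convex. In each, the depth of $\bx\in X$ is $D(\bx)=|\{\by\in X\mid\by\geq\bx\}|$, and the box depth $V(\bx)$ is the largest volume of a box $[\bx,\by]\subseteq X$. Let $S_T(X):=\{\bx\in X\mid V(\bx)\leq T\}$; this set is finite by Lemma~\ref{lem:count} below.

Call boxes $R_1,\dots,R_N\subseteq X$ \emph{independent} if $D(\min R_i)\leq\tau$ for all $i$, and $\min R_i\not\leq\max R_{i'}$ for all $i\neq i'$. Such boxes are disjoint and lie in $\partial_\tau P$. They give a lower bound by the argument for Boolean vectors in~\cite{Suresh19,Man22}.

\begin{lemma}\label{lem:encode}
Let $R_1,\dots,R_N$ be independent boxes in a region $X$ of $P$, and let $\cA$ be $(\eps,\delta)$-DP with $\delta\leq0.1\min\{\eps,1\}$. Then $\cA$ has error $\Omega(e^{-\eps}\sum_i|R_i|)$ on some partition $P'$ with $P'\sd P\subseteq\partial_\tau P$. If $X=P$, then $P'\subseteq P$.
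\end{lemma}

\begin{proof}
For $\bz\in\{0,1\}^N$, obtain $\psi(\bz)$ from $P$ by flipping every $\by\in X$ such that $\by\geq\min R_i$ for some $i$ with $z_i=1$. This is a partition, and all flipped cells have depth at most $\tau$. By independence, a cell of $R_i$ is flipped exactly when $z_i=1$.

Fix $\bx\in R_i$, and let $\bz,\bz'$ differ only in coordinate $i$. The inputs $\psi(\bz),\psi(\bz')$ disagree on $\bx$ and differ in at most $\tau$ cells. Let $\alpha,\alpha'$ be the probabilities that $\cA$ is wrong on $\bx$ for these inputs. Fact~\ref{fact:group} gives $1-\alpha'\leq e^{\tau\eps}\alpha+\delta'$ with $\delta'=\frac{e^{\tau\eps}-1}{e^\eps-1}\delta$, so $\alpha+\alpha'\geq e^{-\tau\eps}(1-\delta')$. If $\eps\geq1$, then $\tau=1$ and $\delta'\leq0.1$. If $\eps<1$, then $\tau\eps<2$ and $\delta'\leq0.1(e^2-1)<0.7$. In both cases $\alpha+\alpha'=\Omega(e^{-\eps})$. Averaging over $\bz$ and summing over $\bx$ proves the lemma.
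\end{proof}

The geometric content of Theorem~\ref{thm:instance} is the following.

\begin{lemma}\label{lem:layer}
Let $X$ be a region of a partition.
\begin{enumerate}
\item[(a)] $|S_{rT}(X)|\leq(2r)^{O(1)}|S_T(X)|$ for all $r,T\geq1$.
\item[(b)] $X$ contains independent boxes of total volume $\Omega(|S_\tau(X)|)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Let $\sigma(T)$ be the sum of $|S_T(X)|$ over both regions. Since $V\leq D$, at most $\sigma(T)$ cells have depth at most $T$. By Lemma~\ref{lem:layer}(b), one region has independent boxes of total volume $\Omega(\sigma(\tau))$. They lie in $\partial_\tau P$, so $|\partial_\tau P|=\Theta(\sigma(\tau))$, and Lemma~\ref{lem:encode} gives the lower bound. For the upper bound, group the cells by $r=\lceil D_P(\bx)/\tau\rceil$. By Theorem~\ref{thm:cell} with $\gamma=1/2$ and Lemma~\ref{lem:layer}(a), the error is at most
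\[
O(e^{-\eps})\sum_{r\geq1}\sigma(r\tau)\,e^{-\sqrt{r-1}}=O(e^{-\eps}\sigma(\tau)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
For each $\bx\in X$, fix a box $[\bx,\bt(\bx)]\subseteq X$ of volume $V(\bx)$, and let $\bs$ be its sides. Cut its diagonal into thirds at
\[
\bp(\bx):=\bx+\lceil\bs/3\rceil-\one,\qquad\bq(\bx):=\bt(\bx)-\lceil\bs/3\rceil+\one.
\]
Each of $[\bx,\bp(\bx)]$, $[\bp(\bx),\bq(\bx)]$ and $[\bq(\bx),\bt(\bx)]$ has sides at least $s_j/3$. Let $C_0=3^{d(d-1)}$. We use three facts.

\emph{(F1) $D(\bp(\bx))\leq C_0V(\bx)$.} If $\bw\in X$ and $\bw\geq\bp(\bx)$, then $[\bx,\bw]$ has sides at least $s_j/3$ and volume at most $V(\bx)=\prod_js_j$. So its sides are at most $3^{d-1}s_j$, which leaves at most $C_0V(\bx)$ choices of $\bw$.

\emph{(F2) If $V(\bx)\geq2$ and $\by\in[\bq(\bx),\bt(\bx)]$, then $V(\by)\leq(1-3^{-d})V(\bx)$.} Choose $j$ with $s_j\geq2$, so that $y_j-x_j\geq\lfloor2s_j/3\rfloor\geq s_j/2$. For a box $[\by,\bw]\subseteq X$, we just saw that side $j$ of $[\bx,\bw]$ is at most $3^{d-1}s_j$. Hence $|[\by,\bw]|\leq(1-3^{-d})|[\bx,\bw]|$.

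\emph{(F3) For finite $Y\subseteq\Z^d$, at most $3^d|Y|$ points $\bx\in X$ have $[\bq(\bx),\bt(\bx)]\subseteq Y$.} Start from $Y$. For $j=1,\dots,d$ in turn, prolong every maximal segment of the current set in direction $j$ downwards by twice its length. Each step at most triples the size. If the set contained a box before step $j$, then afterwards it contains the box with the same top corner and side $j$ tripled. So the final set contains every such $\bx$.

For (a), let $T'=\max\{1,(1-3^{-d})T\}$. Every $\bx\in S_T(X)$ has $[\bq(\bx),\bt(\bx)]\subseteq S_{T'}(X)$, by (F2) if $V(\bx)\geq2$ and trivially if $V(\bx)=1$. Then (F3) gives $|S_T(X)|\leq3^d|S_{T'}(X)|$ for every $T\geq1$. Apply this $O(\log(2r))$ times.

For (b), let $T=\max\{1,\tau/C_0\}$. Every $\bx\in S_T(X)$ has $D(\bp(\bx))\leq\tau$. Indeed, either (F1) applies, or $V(\bx)=1$ and $\bp(\bx)=\bx$ is maximal in $X$. Starting from $S_T(X)$, repeatedly select a remaining point $\bx$ with the largest $V(\bx)$, and discard every remaining $\bx'$ with
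\[
\bp(\bx')\leq\bq(\bx)\qquad\text{or}\qquad\bp(\bx)\leq\bq(\bx').
\]
This discards $\bx$ itself, and the boxes $[\bp(\bx),\bq(\bx)]$ of the selected points are independent.

We count the points discarded with $\bx$. In the first case $\bx'\leq\bq(\bx)$, so $[\bx',\bt(\bx)]\subseteq X$ has sides at least $s_j/3$ and volume at most $V(\bx')\leq V(\bx)$. As in (F1), there are at most $C_0V(\bx)$ such $\bx'$. In the second case $[\bq(\bx'),\bt(\bx')]\subseteq\{\bw\in X\mid\bw\geq\bp(\bx)\}$, so by (F1) and (F3) there are at most $3^dC_0V(\bx)$ such $\bx'$. The selected box has volume at least $V(\bx)/3^d$. The total selected volume is therefore $\Omega(|S_T(X)|)$, which is $\Omega(|S_\tau(X)|)$ by (a).
\end{proof}

\section{Tight Bounds in the Worst Case}\label{sec:worst}

The last ingredient is a count of the cells of small box depth, proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
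Let $T\in\N$ and $\Lambda=T\log^{d-1}(2T)$. For a partition $P$ of size at most $n$, the number of cells $\bx$ with $V_P(\bx)\leq T$ is $O(n^{1-1/d}\Lambda^{1/d}+\Lambda)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
With $\Lambda=\tau\log^{d-1}(2\tau)$, the claimed rate in both regimes is $e^{-\eps}\min\{n,n^{1-1/d}\Lambda^{1/d}\}$ up to constants. If $n\geq\Lambda$, the upper bound follows from Theorem~\ref{thm:instance} and Lemma~\ref{lem:count}. If $n<\Lambda$, then $\eps<1$ and we output the empty partition.

For the lower bound, if $n<2^d$ we apply Lemma~\ref{lem:encode} to $P=R_1=\{\one\}$. Otherwise let $\Lambda_m:=2^m\binom{m+d-1}{d-1}$, and take the largest $m\in\{0,\dots,\log\tau\}$ with $2^d\Lambda_m\leq n$. Since $\Lambda_{m+1}\leq2d\Lambda_m$, we have $\Lambda_m=\Omega(\min\{n,\Lambda\})$. Let $h=\lfloor(n/\Lambda_m)^{1/d}/2\rfloor\geq1$. By pigeonhole, there is a set $A\subseteq\{h+1,\dots,2h\}^d$ of at least $h^{d-1}/d$ vectors with the same coordinate sum. For $\ba\in A$ and $\bk\in\Z_{\geq0}^d$ with $\sum_jk_j=m$, define the box
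\[
R_{\bk,\ba}:=\prod_{j=1}^d\left((a_j-1)2^{k_j},\ a_j2^{k_j}\right].
\]
Let $P$ be the downward closure of their union. The boxes with a given $\bk$ lie below $(2h2^{k_j})_j$, so $|P|\leq(2h)^d\Lambda_m\leq n$.

We check that the boxes are independent in $P$. Let $(\bk,\ba)\neq(\bk',\ba')$. If $\bk\neq\bk'$, some $j$ has $k_j>k'_j$, and then $(a_j-1)2^{k_j}\geq2h2^{k'_j}\geq a'_j2^{k'_j}$. If $\bk=\bk'$, some $j$ has $a_j>a'_j$. In both cases $\min R_{\bk,\ba}\not\leq\max R_{\bk',\ba'}$. It follows that the only cells of $P$ above $\min R_{\bk,\ba}$ are those of $R_{\bk,\ba}$, so this corner has depth $2^m\leq\tau$.

The total volume of the boxes is at least $\Lambda_mh^{d-1}/d=\Omega(n^{1-1/d}\Lambda_m^{1/d})$. Lemma~\ref{lem:encode} gives the required error on some $P'\subseteq P$.
\end{proof}

\section{Discussion and Open Questions}

Our results determine the $\ell_1$-error up to a constant factor in every fixed dimension. They leave three questions.
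\begin{itemize}
\item \textbf{An Exponential Tail.} A single cell can be answered with error probability $e^{-\Omega(\eps D_P(\bx))}$, whereas Theorem~\ref{thm:cell} is proved only for exponents $\gamma<1$. Is $\exp(-\Omega(\eps D_P(\bx)))$ attainable for all cells at once, in every dimension?
\item \textbf{Dependence on $d$.} Our constants grow quickly with $d$, and we have not tried to optimize them. How does the best ratio in Theorem~\ref{thm:instance} grow?
\item \textbf{Sublinear Time.} The bound $n$ affects the running time of our algorithms but not the guarantee of Theorem~\ref{thm:cell}. For $d=2$ and succinctly given inputs, the algorithm of~\cite{Suresh19} runs in time sublinear in $n$. Can the search be run in time roughly $n^{1-1/d}$, given access to box counts?
\end{itemize}

\appendix

\section{Proof of Observation~\ref{obs:equiv}}\label{app:equiv}

\begin{proof}
Write $P(\cD)$ for the nested anonymized histogram. We use induction on $d$, starting at $d=1$, where there are no labels and $P(\cD)=\{1,\dots,n\}$. For $d>1$, let $\cD_b$ consist of the users with $b_1=b$, with that coordinate removed. By definition,
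\[
P(\cD)=\left\{(i,\by)\in\N\times\N^{d-1}\ \middle|\ i\leq|\{b\mid\by\in P(\cD_b)\}|\right\}.
\]
This set is closed downwards. A new user adds exactly one cell $\by$ to exactly one $P(\cD_b)$, and hence exactly one cell to $P(\cD)$. In particular $|P(\cD)|=n$.

Conversely, let $\cD_P$ have one user with label $(x_1,\dots,x_{d-1})$ for each $\bx\in P$. By induction, $P((\cD_P)_b)=\{\by\mid(b,\by)\in P\}$, and the displayed formula gives $P(\cD_P)=P$. Adding a cell to $P$ adds one user to $\cD_P$.
\end{proof}

\section{Proof of Lemma~\ref{lem:thin}}\label{app:thin}

\begin{proof}
Let $G\subseteq\N^d$ be the set of side vectors of the boxes allowed in the definition of $V:=V_P(\bx)$. Then $G$ is a partition of size $D$, and $V=\max_{\bv\in G}\prod_jv_j$. Put
\[
f_j:=\max_{\bv\in G}\prod_{i\neq j}v_i,\qquad F:=\prod_jf_j\geq V^{d-1}.
\]

Suppose first that $F>D^d/\tau$. Take $\ell_j=\lfloor D/f_j\rfloor$, so that $\prod_j\ell_j\leq D^d/F<\tau$. If $\bx^j\in\N^d$, then extending a box that attains $f_j$ as far as $\bx^j$ shows that $V_P(\bx^j)\geq(\ell_j+1)f_j>D$.

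Now suppose that $F\leq D^d/\tau$. We show that $\ell_1=\dots=\ell_d=0$ works. Classify $\bv\in G$ by $k_j=\lfloor\log v_j\rfloor$. A non-empty class with $\sum_jk_j=a$ has at most $2^a$ elements and contains $(2^{k_j})_j$. Hence $2^a\leq V$ and $2^{a-k_j}\leq f_j$. So the numbers $k_j-a+\log f_j$ are non-negative, and they sum to $\log F-(d-1)a$. There are thus at most $(1+\log F-(d-1)a)^{d-1}$ non-empty classes with a given $a$, and
\[
D\leq\sum_{0\leq a\leq\log V}2^a\left(1+\log\frac{F}{V^{d-1}}+(d-1)(\log V-a)\right)^{d-1}=O\left(V\log^{d-1}\frac{2F}{V^{d-1}}\right).
\]
With $r=D/V$ and $t=D/\tau$, we have $F/V^{d-1}\leq tr^{d-1}$. Therefore $r=O(\log^{d-1}(2tr^{d-1}))$, which implies $r=O(\log^{d-1}(2t))$, as required.
\end{proof}

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

\begin{proof}
Let $S=\{\bx\mid V_P(\bx)\leq T\}$. There are $O(\Lambda)$ cells with $\prod_jx_j\leq2^dT$. Every other $\bx\in S$ has $\lceil\bx/2\rceil\in P$, since otherwise $[\lceil\bx/2\rceil,\bx]$ is a box outside $P$ of volume more than $T$. Divide $\N^d$ into the blocks $W_\bk=\prod_j[2^{k_j},2^{k_j+1})$ for $\bk\in\Z^d_{\geq0}$, and call a block \emph{live} if it contains a cell $\bx$ with $\lceil\bx/2\rceil\in P$. Every $\by$ in a live block has $\lceil\by/4\rceil\in P$. So the live blocks have total volume at most $4^dn$.

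Consider a block of volume $N$, and let $\bv\in\Z_{\geq0}^d$ satisfy $\prod_j(v_j+1)>T$. An arithmetic progression in $\N^d$ with step $\bv$ contains at most two cells of $S$, namely its last cell in $P$ and its first cell outside $P$. The number of maximal such progressions meeting the block is $|\{\bx\in W_\bk\mid\bx-\bv\notin W_\bk\}|$. Hence
\[
|S\cap W_\bk|\leq2N\sum_jv_j/2^{k_j}.
\]
Let $k^*=\max_jk_j$. Call $(k^*-k_j)_j$ the \emph{shape} of the block, and let $r$ be the sum of its entries, so that $2^{k^*}=(2^rN)^{1/d}$. We use two choices of $\bv$: first $v_j=\lfloor2^{k_j}(T/N)^{1/d}\rfloor$, and second $\bv=T\be_j$ with $k_j=k^*$. Together they give
\[
|S\cap W_\bk|\leq2d\,N^{1-1/d}w^{1/d},\qquad\text{where }w:=\min\{T,\ T^d2^{-r}\}.
\]

At most $d(r+1)^{d-2}$ shapes have a given $r$, so the sum of $w$ over all shapes is $O(\Lambda)$. The volumes of the blocks of one shape form a geometric sequence with ratio $2^d$. Thus the live blocks of a shape $\theta$ contribute $O(N_\theta^{1-1/d}w_\theta^{1/d})$ in total, where $N_\theta$ is the largest of their volumes (zero if there are none). By H\"older's inequality,
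\[
\sum_\theta N_\theta^{1-1/d}w_\theta^{1/d}\leq\Big(\sum_\theta N_\theta\Big)^{1-1/d}\Big(\sum_\theta w_\theta\Big)^{1/d}=O\left(n^{1-1/d}\Lambda^{1/d}\right).\qedhere
\]
\end{proof}

\end{document}
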